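\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the complexity of the coupled task problem $1|(p,p,b_j)|L_{\max}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of minimizing maximum lateness on a single machine when each job $j$ has a first task of length $p$, an exact delay $p$, and a second task of length $b_j$, all lengths being positive integers. Kubiak gave polynomial time algorithms for agreeable and for disagreeable instances, left the general problem open, and conjectured that it has a pseudopolynomial algorithm. We extend polynomial solvability to unions of any fixed number of agreeable sets. In contrast, the problem is NP-hard already for the union of a disagreeable set and a set of jobs with equal $b_j$. We also prove the conjecture: every instance can be solved with a number of arithmetic operations that is polynomial in the number of jobs, in $\log p$, and in the number of distinct subset sums of those $b_j$ that do not exceed $p$. Consequently, an additive error of at most $\varepsilon p$ can be attained in time polynomial in the input size and $1/\varepsilon$.
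\end{abstract}

\section{Introduction}

Background on coupled tasks and their applications can be found in the survey of Khatami et al.\ \cite{KSC20} and in Chen and Zhang \cite{CZ21}. We use the notation of Kubiak \cite{K26}. A triplet $(a_j,l_j,b_j)$ in the middle field of a problem name lists the length of the first task of job $j$, the exact delay between its tasks, and the length of its second task.

The subject of this paper is $1|(p,p,b_j)|L_{\max}$. There are $n$ jobs and one machine, available from time $0$. If job $j$ starts at time $t$, then it occupies the machine during $[t,t+p)$ and $[t+2p,t+2p+b_j)$, and it completes at $C_j=t+2p+b_j$. No two tasks may overlap. Given due dates $d_j$, we wish to minimize $L_{\max}=\max_j(C_j-d_j)$. All data are integers, and $p$ and the $b_j$ are positive. Job $j$ is \emph{short} if $b_j\leq p$, and \emph{long} otherwise. A set of jobs is \emph{agreeable} if it can be ordered so that both $d_j$ and $b_j$ are nondecreasing. It is \emph{disagreeable} if it can be ordered so that $d_j$ is nondecreasing and $b_j$ is nonincreasing.

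For jobs of the form $(p,p,b_j)$, makespan can be minimized in polynomial time by a result of Orman and Potts \cite{OP97}, and total completion time by a result of Chen and Zhang \cite{CZ21}. Maximum lateness appears among the open problems in \cite{KSC20}. The strongest results on it that we know of are due to Kubiak \cite{K26}. He gives polynomial time algorithms for the case where the whole job set is agreeable and for the case where it is disagreeable. For general instances he gives a polynomial time test which needs to be told which jobs contribute their second tasks to the makespan. He leaves the complexity of the general problem open and conjectures that it is solvable in pseudopolynomial time. He also points out the lack of a known coupled task problem that is polynomial for makespan and NP-hard for maximum lateness.

We answer these questions and determine how far the two polynomial cases extend under unions. Section \ref{B} contains the structural lemmas. Section \ref{A} shows that, for every fixed $k$, a union of $k$ agreeable sets can be scheduled optimally in time $O(n^{3k+1}\log(2np))$ (Theorem \ref{TA}). Section \ref{D} shows that the disagreeable case has no such extension unless P${}={}$NP: the problem is NP-hard even without long jobs, and even for the union of a disagreeable set and a set with equal $b_j$ (Theorem \ref{TD}). Together with \cite{OP97} this separates makespan from maximum lateness. Section \ref{G} solves all instances in time $O(n^{23}N^3\log(2np))$, where $N\leq np+1$ is the number of distinct subset sums of the $b_j$ of the short jobs (Theorem \ref{TG}). This proves the conjecture, with a bound that does not depend on the lengths of the long jobs or on the due dates. It also gives an approximation scheme with additive error $\varepsilon p$ (Corollary \ref{CA}). Running times count arithmetic operations and comparisons on integers of polynomial length. None of the proofs depends on the algorithms of \cite{K26}.

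\section{Sequences of blocks}\label{B}

Number the jobs $1,\dots,n$ so that the pairs $(d_j,b_j)$ are lexicographically nondecreasing. This is an earliest due date (EDD) order. We need a second linear order,
\begin{equation*}
i\lhd j \quad\text{if and only if}\quad b_i<b_j, \text{ or } b_i=b_j \text{ and } i<j .
\end{equation*}
All short jobs precede all long jobs in $\lhd$.

\subsection{Pairs and singletons}

A \emph{block} is either a \emph{singleton} $j$, of length $2p+b_j$, or a \emph{pair} $(i,j)$ of interlaced jobs with $i$ short, of length $3p+b_j$. In a pair that starts at $t$, job $i$ starts at $t$ and job $j$ starts at $t+p$. In both kinds of block we call $j$ the \emph{host}, and in a pair we call $i$ the \emph{guest}. The host completes at the end of its block. The guest completes at $t+2p+b_i$, which is after the start of its block and not after the end.

A \emph{sequence} is a schedule of all jobs made of blocks that follow one another from time $0$ without gaps. The next observation goes back to Orman and Potts \cite{OP97}.

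\begin{lemma}\label{Lblocks}
Every schedule can be turned into a sequence without increasing any completion time.
\end{lemma}

\begin{proof}
Let $i$ be the job that starts first, at time $t$. If no other job starts before $C_i$, then $i$ is a singleton. If a job $j$ does, then its first task must fill $[t+p,t+2p)$. Its second task then starts at $t+3p$, so $b_i\leq p$. The idle time left in $[t,C_j)$ is $p-b_i<p$, so no third job starts before $C_j$, and $(i,j)$ is a pair. Repeat the argument for the remaining jobs, and shift the blocks to the left.
\end{proof}

From now on we optimize over sequences. The algorithms of Sections \ref{A} and \ref{G} find a best sequence even if some $b_j$ are zero, since their proofs do not use $b_j>0$. We need this for rounding in Section \ref{approx}.

A sequence is \emph{feasible} if $C_j\leq d_j$ for all $j$. A \emph{test} is a procedure that finds a feasible sequence or reports that there is none.

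\begin{lemma}\label{Lsearch}
A sequence with minimum $L_{\max}$ can be found by $O(\log(2np))$ tests, each on an instance obtained by adding the same integer to all due dates.
\end{lemma}

\begin{proof}
The singletons $1,\dots,n$ form a sequence with maximum lateness
$L^0=\max_j\{\sum_{i\leq j}(2p+b_i)-d_j\}$. In any sequence, the last of the jobs $1,\dots,j$ to complete does so no earlier than $\sum_{i\leq j}(p+b_i)$, and its due date is at most $d_j$. Hence the optimum is an integer in $[L^0-np,L^0]$. A sequence has $L_{\max}\leq\lambda$ exactly when it is feasible for the due dates $d_j+\lambda$, so binary search on $\lambda$ applies.
\end{proof}

\subsection{Order of hosts}

Suppose that there is a feasible sequence with $r$ blocks. Among all feasible sequences with $r$ blocks, fix one whose list of hosts $(h_1,\dots,h_r)$ is lexicographically smallest with respect to $\lhd$. Call it the \emph{canonical} sequence. Let $t_c$ be the end of its block $c$, and put $t_0=0$ and $t_{r+1}=\infty$.

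The first exchange below also underlies the test for a given partition in \cite{K26}. The second exchange changes the partition into hosts and guests.

\begin{lemma}\label{Lexchange}
Let $y=h_a$ be a host of the canonical sequence.
\begin{enumerate}
\item[(i)] If $a<c\leq r$ and $d_y\geq t_c$, then $y\lhd h_c$.
\item[(ii)] If $y$ is short, $x$ is the guest of block $c$, $d_x\geq t_a$ and $d_y\geq t_c$, then $y\lhd x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $h_c\lhd y$, and swap these two jobs. Blocks $a,\dots,c-1$ end earlier by $b_y-b_{h_c}\geq0$, and all other blocks end as before. Job $y$ now completes at $t_c\leq d_y$, and no other job completes later than before.

(ii) Suppose $x\lhd y$, and swap these two jobs. This is possible since $y$ is short. Block $a$ does not become longer, and the other blocks keep their lengths. Job $x$ now completes by $t_a\leq d_x$, job $y$ completes by $t_c\leq d_y$, and no other job completes later than before.

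In both cases the new sequence is feasible and has a lexicographically smaller list of hosts, a contradiction.
\end{proof}

For $c=0,\dots,r+1$ let $i_c$ be the number of jobs with $d_j<t_c$. Then $i_0=0$, $i_{r+1}=n$, and $j>i_c$ is equivalent to $d_j\geq t_c$. For $c\geq1$ let $G_c$ be the set of guests $x$ with $i_{c-1}<x\leq i_c$. Feasibility gives $h_c>i_c$ for $1\leq c\leq r$. It also gives the following two facts for $1\leq c\leq r+1$:
\begin{align}
&\text{every host $j\leq i_c$ is one of $h_1,\dots,h_{c-1}$;}\label{F1}\\
&\text{every job of $G_c$ lies in a block with number at most $c$.}\label{F2}
\end{align}

\subsection{From sequences to plans}

Our algorithms may append a pair first and choose its guest later. They keep the number $g$ of appended pairs that still have no guest, and a flag $f\in\{0,1\}$ which tells whether a guest has been reserved for the next pair. There are four kinds of \emph{steps} that \emph{serve} a job $j$.
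\begin{center}
\begin{tabular}{lllll}
\hline
step & condition & new $(g,f)$ & duration & latest start\\
\hline
Single & $f=0$ & $(g,0)$ & $2p+b_j$ & $d_j-2p-b_j$\\
Pair & none & $(g+1-f,0)$ & $3p+b_j$ & $d_j-3p-b_j$\\
Fill & $j$ short, $g\geq1$ & $(g-1,f)$ & $0$ & $d_j$\\
Reserve & $j$ short, $f=0$ & $(g,1)$ & $0$ & $d_j-2p-b_j$\\
\hline
\end{tabular}
\end{center}
In a list of steps, the \emph{start} of a step is the total duration of the steps before it. A \emph{plan} is a list of steps that serves each job exactly once, leads from $(g,f)=(0,0)$ back to $(0,0)$, respects the conditions, and starts each step by its latest start.

\begin{lemma}\label{Lplan}
Every plan yields a feasible sequence.
\end{lemma}

\begin{proof}
A Single or Pair step appends a block of that kind with host $j$. The block starts at the start of the step, so $C_j\leq d_j$. A Reserve step makes $j$ the guest of the next block. That block exists and is a pair, because only a Pair step resets $f$ and a Single step needs $f=0$. It starts at the start of the Reserve step, so $C_j\leq d_j$. A Fill step makes $j$ the guest of one of the $g$ appended pairs without a guest. This pair ends by the start of the step, so again $C_j\leq d_j$. At the end $g=0$, so every pair has a guest.
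\end{proof}

\begin{lemma}\label{Lcanon}
Serve the jobs of the canonical sequence in the order
\begin{equation}\label{order}
G_1,\ h_1,\ G_2,\ h_2,\ \dots,\ G_r,\ h_r,\ G_{r+1},
\end{equation}
with any order inside each $G_c$. Use Single or Pair for $h_c$ according to the kind of block $c$. Use Reserve for $x\in G_c$ if $x$ is the guest of block $c$, and Fill otherwise. The result is a plan.
\end{lemma}

\begin{proof}
The steps for $G_c$ and $h_c$ start at $t_{c-1}$. A Single, Pair or Reserve step thus starts at the start of the block of its job, and it is on time because the sequence is feasible. At most one job of $G_c$ is reserved, and only if block $c$ is a pair, so the conditions on $f$ hold. At all times $g$ is the number of pairs whose host has been served and whose guest has not. If $x\in G_c$ is served by Fill, then by (\ref{F2}) its host has been served, so $g\geq1$. Moreover $t_{c-1}\leq d_x$ since $x>i_{c-1}$. At the end $g=f=0$.
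\end{proof}

\section{Unions of agreeable sets}\label{A}

In this section the job set is a union of $k$ agreeable sets, which we may take to be disjoint. By the numbering of the jobs, a set is agreeable exactly when $x<y$ implies $x\lhd y$ for its members.

The sets need not be given. Scan the jobs $j=1,\dots,n$, and put $j$ into the first set whose last job $i$ has $b_i\leq b_j$, opening a new set if there is none. Each job in a set other than the first is preceded by a job with a longer second task in the previous set. Thus, if $k'$ sets are opened, there are $k'$ jobs with increasing numbers and strictly decreasing $b_j$. No two of them lie in one agreeable set, so $k'\leq k$.

\subsection{Regular sets}

Split each agreeable set into its \emph{short part} and its \emph{long part}, each ordered by job number. Call a set $X$ of jobs \emph{regular} if it meets every long part in an initial segment, and every short part in an initial segment with at most one job deleted.

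\begin{lemma}\label{Lregular}
If there is a feasible sequence, then there is a plan in which the set of jobs served so far is always regular.
\end{lemma}

\begin{proof}
Take the plan of Lemma \ref{Lcanon} with each $G_c$ in increasing order. By (\ref{F1}), the set served so far always has the form
\begin{equation*}
X=\{1,\dots,i\}\cup\{h_1,\dots,h_{c-1}\},\qquad i_{c-1}\leq i\leq i_c .
\end{equation*}
Let $Q$ be a part that meets $X$, and let $y=\max(Q\cap X)$. Consider any $x\in Q\setminus X$ with $x<y$. Then $x\lhd y$ and $i<x<y$. Hence $y=h_a$ for some $a<c$, and
\begin{equation*}
t_a\leq t_{c-1}\leq d_x\leq d_y .
\end{equation*}
Let $e$ be the number of the block that contains $x$. If $x$ is its host, then $e\geq c>a$ and $t_e\leq d_x\leq d_y$, which contradicts Lemma \ref{Lexchange}(i). So $x$ is a guest and $Q$ is a short part. Lemma \ref{Lexchange}(ii) now forces $d_y<t_e$, and we get $t_{e-1}<d_x\leq d_y<t_e$. Thus $y$ determines $e$, and therefore $x$. This shows that there is at most one such $x$ in a short part, and none in a long part.
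\end{proof}

\subsection{The algorithm for unions of agreeable sets}

\begin{theorem}\label{TA}
For every fixed $k\geq1$, an instance of $1|(p,p,b_j)|L_{\max}$ whose job set is a union of $k$ agreeable sets can be solved in time $O(n^{3k+1}\log(2np))$.
\end{theorem}

\begin{proof}
Form an acyclic graph with nodes $(X,g,f)$, where $X$ is regular, $0\leq g\leq n$ and $f\in\{0,1\}$. Its arcs are the steps that serve a job $j\notin X$ for which $X\cup\{j\}$ is regular. There are at most $(n+1)^{3k}$ regular sets. The job $j$ must be the first missing job of a long part, or one of the first two missing jobs of a short part. Hence the graph has $O(n^{3k+1})$ nodes and arcs.

Give $(\emptyset,0,0)$ the label $0$, and process the nodes in order of $|X|$. An arc is usable if its tail has a label that does not exceed the latest start of the step. The label of a node is the minimum, over the usable arcs entering it, of the label of the tail plus the duration of the step. Reaching a node earlier never makes a later step late. So, by induction, the label of a node is the least duration of a path to it on which all steps are on time, and there is no label if there is no such path.

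By Lemmas \ref{Lplan} and \ref{Lregular}, the node $(\{1,\dots,n\},0,0)$ gets a label if and only if there is a feasible sequence, and tracing back gives one. Lemma \ref{Lsearch} completes the proof.
\end{proof}

\section{Nearly disagreeable case}\label{D}

We reduce from \textsc{Subset Sum}: given integers $0<a_1<\dots<a_m$ and $B$, decide whether some $I\subseteq\{1,\dots,m\}$ has $a(I)=B$, where $a(I)=\sum_{i\in I}a_i$. This version, with distinct numbers, is NP-complete \cite[Theorem 34.15]{CLRS09}. Let $A=a_1+\dots+a_m$. We may assume $0<B<A$.

\subsection{The instance}

Put
\begin{equation*}
Z=A(A+1)+1,\qquad p=(2m+1)Z,\qquad R=3p+Z,\qquad W=(2A+1)A-AB,
\end{equation*}
and note that $0<W<2Z<p$. Put $D_i=(m+1+i)R$ for $0\leq i<m$, and $D_m=(2m+1)R-W$. The instance has the following $4m+2$ jobs, where $i=1,\dots,m$.
\begin{center}
\begin{tabular}{llll}
\hline
group & job & second task & due date\\
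\hline
$0$ & $e_0,\dots,e_m$ & $p$ & $mR+3p-A^2-B$\\
$0$ & $z_0$ & $Z$ & $D_0$\\
$i$ & $x_i$ & $Z-Aa_i$ & $(m+1+i)R-p$\\
$i$ & $y_i$ & $Z-(A+1)a_i$ & $D_i$\\
$i$ & $z_i$ & $Z$ & $D_i$\\
\hline
\end{tabular}
\end{center}
All second tasks are positive, all jobs are short, and the largest due date is $D_m$. For $i<m$ we have $Aa_i<(A+1)a_i<A(a_i+1)\leq Aa_{i+1}$. Hence along
\begin{equation}\label{chain}
e_0,\dots,e_m,\ x_1,\ y_1,\ x_2,\ y_2,\ \dots,\ x_m,\ y_m
\end{equation}
the second tasks are nonincreasing. The due dates along (\ref{chain}) are nondecreasing, so these jobs form a disagreeable set. The remaining jobs $z_0,\dots,z_m$ have equal second tasks.

Define the \emph{saving} of a job $j$ other than $e_0,\dots,e_m$ to be $Z-b_j$. The savings of $x_i$, $y_i$ and $z_i$ are $Aa_i$, $(A+1)a_i$ and $0$. In a sequence of pairs in which no $e_i$ is a host, pair $c$ ends at $cR$ minus the total saving of the first $c$ hosts.

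The due dates will force each group $i\geq1$ to supply one of the first $m$ hosts. Supplying $y_i$ instead of $x_i$ saves $a_i$ more at that point, but saves $Aa_i$ less in the end.

\subsection{Subsets and feasible sequences}

\begin{lemma}\label{Lyes}
If $a(I)=B$ for some $I$, then there is a feasible sequence.
\end{lemma}

\begin{proof}
For $i\in I$, let pair $i$ be $(e_i,y_i)$ and let pair $m+1+i$ be $(x_i,z_i)$. For $i\notin I$, let pair $i$ be $(e_i,x_i)$ and let pair $m+1+i$ be $(z_i,y_i)$. Let pair $m+1$ be $(e_0,z_0)$.

The first $m$ hosts save $A^2+a(I)=A^2+B$. So $e_0$ completes exactly at its due date, and $e_1,\dots,e_m$ complete earlier. All hosts together save $(2A+1)A-A\,a(I)=W$. So the makespan is $D_m$, and $y_m$ and $z_m$ are on time. Finally, pair $c$ ends by $cR$, and if its guest has a second task of length at most $Z$, then the guest completes by $(c-1)R+2p+Z=cR-p$. These two bounds show that all other jobs are on time.
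\end{proof}

\begin{lemma}\label{Lno}
If there is a feasible sequence, then $a(I)=B$ for some $I$.
\end{lemma}

\begin{proof}
The makespan is at most $D_m<3p(2m+1)+p$. A sequence with $s$ singletons has makespan at least $3p(2m+1)+sp/2$, and $s$ is even. So $s=0$ and there are $2m+1$ pairs. No $e_i$ is a host, since this would also add $p$ to $3p(2m+1)$.

Both jobs of pair $c$ complete after $3pc-p$. The due dates in group $i$, $0\leq i\leq m$, are at most $(m+1+i)R\leq3p(m+1+i)+p$. Therefore
\begin{equation}\label{position}
\text{all jobs of group $i$ lie in the first $m+1+i$ pairs.}
\end{equation}
In particular, $e_0,\dots,e_m$ are the guests of the first $m+1$ pairs. Let $H$ be the set of the first $m$ hosts, and let $w(H)$ be its total saving. The guest of pair $m+1$ completes at $mR-w(H)+3p$, so
\begin{equation}\label{early}
w(H)\geq A^2+B .
\end{equation}

Let $\gamma_1\leq\dots\leq\gamma_m$ be the group numbers of the jobs in $H$. The groups above $i$ contain $3(m-i)$ jobs. By (\ref{position}), $2(m-i)$ of them make up the last $m-i$ pairs. So at most $m-i$ of them are in $H$, which means $\gamma_i\leq i$. If one of these inequalities were strict, then with $a_0=0$ we would get
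\begin{equation*}
w(H)\leq(A+1)\sum_{i=1}^m a_{\gamma_i}\leq(A+1)(A-1)<A^2,
\end{equation*}
contrary to (\ref{early}). Thus $H$ contains exactly one job of each group $i\geq1$. By (\ref{position}) and induction on $i=m,m-1,\dots,1$, pair $m+1+i$ consists of the other two jobs of group $i$. This pair ends after $3p(m+1+i)\geq(m+1+i)R-p$, so its host is not $x_i$.

Let $I=\{i:y_i\in H\}$. Then $w(H)\leq A^2+a(I)$, and (\ref{early}) gives $a(I)\geq B$. For $i\in I$ the two hosts in group $i$ are $y_i$ and $z_i$, and they save $(A+1)a_i$. For $i\notin I$ the two hosts in group $i$ save at most $(2A+1)a_i$. The remaining host is $z_0$, which saves nothing. So the total saving is at most $(2A+1)A-A\,a(I)$. It is at least $W$ because the makespan is at most $D_m$. Hence $a(I)\leq B$.
\end{proof}

The instance is built in polynomial time, and a sequence is a polynomial certificate. Lemmas \ref{Lblocks}, \ref{Lyes} and \ref{Lno} therefore prove the following theorem.

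\begin{theorem}\label{TD}
Deciding whether an instance of $1|(p,p,b_j)|L_{\max}$ has a schedule with $L_{\max}\leq0$ is NP-complete. This holds even if $b_j\leq p$ for all $j$ and the job set is the union of a disagreeable set and a set of jobs with equal $b_j$.
\end{theorem}

A set with equal $b_j$ is both agreeable and disagreeable, so we obtain the next statement.

\begin{corollary}\label{Cunion}
Fix $k,l\geq0$, and consider the instances whose job set is a union of at most $k$ agreeable and at most $l$ disagreeable sets. On these instances the problem is polynomial if $l=0$, and NP-hard if $l\geq1$ and $k+l\geq2$.
\end{corollary}

The only case not covered is $k=0$, $l=1$. This is the disagreeable case of \cite{K26}.

\section{General instances}\label{G}

For general instances we represent the set of served jobs by a position in the EDD order and two stacks of bits, indexed by the order $\lhd$. Describing sets of jobs by due date positions and processing time ranks is in the spirit of Lawler's algorithm for total tardiness \cite{L77}.

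We will push onto the first stack only when the second is empty. Read backwards in time, this is the restriction that defines the ordered multi-pushdown automata of Breveglieri et al.\ \cite{BCCC96}, whose emptiness problem is polynomial for a fixed number of stacks \cite{ABH08,A12}. We borrow that idea, but give a direct algorithm which also keeps the lengths of the long jobs out of the running time. Its table of pairs of paths follows the pattern of parsing algorithms for tree adjoining grammars \cite{VJ85}.

\subsection{The graph for general instances}

Let $u_1\lhd u_2\lhd\cdots$ be the short jobs and $v_1\lhd v_2\lhd\cdots$ the long jobs. A \emph{state} is a tuple $x=(i,\mu,\nu,g,f)$ of nonnegative integers, where $i,g\leq n$, $f\leq1$, $\mu$ is at most the number of short jobs, and $\nu$ is at most the number of long jobs. In this state a stack $U$ holds one bit for each of $u_1,\dots,u_\mu$, with $u_\mu$ on top. A stack $V$ holds one bit for each of $v_1,\dots,v_\nu$, with $v_\nu$ on top. These $\mu+\nu$ jobs are called \emph{stacked}. The bits are not part of the state. A state together with the bits \emph{encodes} the set
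\begin{equation}\label{encode}
X=\{j: j\text{ is stacked and its bit is }1\}\cup\{j: j\text{ is not stacked and }j\leq i\}.
\end{equation}

The directed multigraph $\mathcal{G}$ has the states as nodes and the following moves as arcs. Here $[j\leq i]$ is $1$ if $j\leq i$ and $0$ otherwise.
\begin{description}
\item[Advance.] Let $j=i+1$, and increase $i$ by one. If $j$ is stacked, no job is served. If $j$ is not stacked, then $j$ must be short, and it is served by Fill or Reserve.
\item[Push.] A $U$-push concerns $j=u_{\mu+1}$, increases $\mu$ by one, and is allowed only if $\nu=0$. A $V$-push concerns $j=v_{\nu+1}$ and increases $\nu$ by one. A \emph{plain} push writes the bit $[j\leq i]$ and serves no job. A \emph{serving} push requires $j>i$, writes the bit $1$, and serves $j$ by Single or Pair.
\item[Pop.] A $U$-pop concerns $j=u_\mu$ and decreases $\mu$ by one. A $V$-pop concerns $j=v_\nu$ and decreases $\nu$ by one. A \emph{plain} pop reads the bit $[j\leq i]$ and serves no job. A \emph{serving} pop requires that $j$ is short and $j\leq i$, reads the bit $0$, and serves $j$ by Fill or Reserve.
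\end{description}
An arc that serves a job is present only if the condition of its step holds. It changes $(g,f)$ as the step does, and it inherits the duration $\Delta$ and the latest start $\ell$ of the step. Any other arc keeps $(g,f)$ and has $\Delta=0$ and $\ell=+\infty$. Each push and pop is labelled with its bit. Only a constant number of arcs enter or leave a node.

Paths may repeat nodes and may be empty. An empty path has $\Delta=0$ and $\ell=+\infty$. For a concatenation we put
\begin{equation}\label{concat}
\Delta(\pi\pi')=\Delta(\pi)+\Delta(\pi'),\qquad \ell(\pi\pi')=\min\{\ell(\pi),\ \ell(\pi')-\Delta(\pi)\}.
\end{equation}
Thus all steps of $\pi$ are on time exactly when $\pi$ is started by time $\ell(\pi)$. A path is \emph{executable} from given stack contents if each pop finds the bit it reads on top of its stack.

\begin{lemma}\label{Linv}
Along an executable path, an arc that serves no job leaves the encoded set $X$ unchanged. An arc that serves $j$ finds $j\notin X$ and replaces $X$ by $X\cup\{j\}$.
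\end{lemma}

\begin{proof}
An arc can affect only the membership of the job $j$ that it concerns. An advance past a stacked job does not affect it. A plain push or pop switches between the two cases of (\ref{encode}) when the bit equals $[j\leq i]$, so that the two cases agree. Before a serving advance or a serving push, $j$ is not stacked and $j>i$. Before a serving pop, $j$ is stacked with bit $0$. After any of these three moves, either $j$ is stacked with bit $1$, or $j$ is not stacked and $j\leq i$.
\end{proof}

A list of arcs is \emph{$U$-balanced} if its $U$-pushes and $U$-pops match like brackets, with equal bits in each matched push and pop. Define \emph{$V$-balanced} in the same way. A path $\pi$ from $x^0=(0,0,0,0,0)$ to $x^1=(n,0,0,0,0)$ is \emph{accepting} if it is both $U$-balanced and $V$-balanced, and $\ell(\pi)\geq0$. Put $M=2n^2+n$.

\begin{lemma}\label{Laccept}
The steps of an accepting path form a plan. Conversely, if there is a feasible sequence, then there is an accepting path with at most $M$ arcs.
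\end{lemma}

\begin{proof}
An accepting path is executable from empty stacks. The encoded set is empty at $x^0$ and contains all jobs at $x^1$. By Lemma \ref{Linv} each job is served exactly once, and the first claim follows.

For the converse we carry out a plan of Lemma \ref{Lcanon} in stages $c=1,\dots,r+1$, starting at $x^0$. Stage $c$ begins with $i=i_{c-1}$, and with the jobs before $G_c$ in (\ref{order}) served. By (\ref{F1}) and Lemma \ref{Linv}, at that point
\begin{equation*}
X=\{1,\dots,i_{c-1}\}\cup\{h_1,\dots,h_{c-1}\},
\end{equation*}
and the unserved jobs $j\leq i_c$ are exactly the jobs of $G_c$. Whenever a job is served, we use the step assigned to it in Lemma \ref{Lcanon}. A stage has three phases.

First, advance until $i=i_c$. If the next job $j=i+1$ is not stacked, then it is unserved by (\ref{encode}). So it belongs to $G_c$, and the advance serves it.

Second, let $P=\{h_a:a<c,\ h_a>i_c\}$. This is the set of served jobs greater than $i_c$. Pop each stack until it is empty or its top job belongs to $P$. To see that this is possible, let $j\notin P$ be a top job. If its bit is $1$, then $j\leq i_c$, and a plain pop applies. If its bit is $0$ and $j>i_c$, a plain pop applies again. If its bit is $0$ and $j\leq i_c$, then $j\in G_c$, and a serving pop applies.

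We claim that all of $G_c$ has now been served. An unserved $j\in G_c$ would be stacked, by (\ref{encode}). It would lie below the top job of $U$, which is a short host $h_a\in P$, so $j\lhd h_a$. However, $d_j\geq t_{c-1}\geq t_a$ and $d_{h_a}\geq t_c$, and by (\ref{F2}) the block of $j$ ends by $t_c$. This contradicts Lemma \ref{Lexchange}(ii).

If $c=r+1$, then $P$ is empty, both stacks are empty, and we have reached $x^1$. Otherwise there is a third phase. By Lemma \ref{Lexchange}(i), every job of $P$ precedes $h_c$ in $\lhd$. The same then holds for every stacked job. Hence $h_c$ is not stacked, and if $h_c$ is short then $V$ is empty. So we can make plain pushes onto the stack to which $h_c$ belongs until $h_c$ is next. Since $h_c>i_c$, we can then serve $h_c$ by a serving push. This ends the stage.

The path leads from empty stacks to empty stacks, and its steps are on time by Lemma \ref{Lcanon}. It has $n$ advances, at most $nr\leq n^2$ pushes, and as many pops as pushes.
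\end{proof}

\subsection{Split paths}

We build accepting paths from pieces that have two parts. The second part pops exactly the bits that the first part leaves on $U$. Formally, a \emph{split path} is a pair $(\alpha,\omega)$ of paths in $\mathcal{G}$ such that
\begin{enumerate}
\item[(a)] $\alpha$ and $\omega$ are both $V$-balanced, and $\nu=0$ at the ends of $\alpha$;
\item[(b)] $\omega$ contains no $U$-push, and the list of arcs $\alpha\omega$ is $U$-balanced;
\item[(c)] $\mu$ has the same value at the end of $\alpha$ and at the beginning of $\omega$.
\end{enumerate}
The path $\omega$ need not begin at the state where $\alpha$ ends.

Let $\Sigma$ be the set of all sums $\sum_{j\in S}b_j$, where $S$ is a set of short jobs, and let $N=|\Sigma|$. For a state $x=(i,\mu,\nu,g,f)$, let $\Lambda(x)$ be the sum of $b_j$ over the long jobs $j\leq i$ that are not stacked. A \emph{timed state} $q$ is a state $x$ with $\nu(x)=0$, together with a time
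\begin{equation}\label{times}
t(q)\in\{\Lambda(x)+mp+\sigma:\ m=0,\dots,3n,\ \sigma\in\Sigma\}.
\end{equation}
An \emph{entry} is a tuple $(q,q',x,y,\Delta)$ in which $q,q'$ are timed states, $x,y$ are states,
\begin{equation}\label{heights}
\mu(q')=\mu(x),\qquad \mu(q)=\mu(y),\qquad \nu(x)=\nu(y),
\end{equation}
and
\begin{equation}\label{durations}
\Delta\in\{\Lambda(y)-\Lambda(x)+mp:\ m=0,\dots,3n\}.
\end{equation}
A split path $(\alpha,\omega)$ \emph{realizes} this entry if $\alpha$ leads from the state of $q$ to the state of $q'$, with $\Delta(\alpha)=t(q')-t(q)$ and $\ell(\alpha)\geq t(q)$, and $\omega$ leads from $x$ to $y$ with $\Delta(\omega)=\Delta$.

\begin{lemma}\label{Lentry}
Let $\pi$ be an accepting path, and let $(\alpha,\omega)$ be a split path made of two subpaths of $\pi$. Let $q,q'$ be the ends of $\alpha$, with the times at which $\pi$ reaches them when started at $0$. Let $x,y$ be the ends of $\omega$. Then $e(\alpha,\omega)=(q,q',x,y,\Delta(\omega))$ is an entry, and $(\alpha,\omega)$ realizes it.
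\end{lemma}

\begin{proof}
The duration of a subpath of $\pi$ is $mp$, for some $0\leq m\leq3n$, plus the sum of $b_j$ over the jobs that it serves by Single or Pair. Long jobs are served only by these two steps. When $\nu=0$, the long jobs served so far are those with $j\leq i$, by Lemma \ref{Linv}. This gives (\ref{times}) at both ends of $\alpha$.

The path $\omega$ has no $U$-push, so it serves no short job by Single or Pair. It is $V$-balanced, so $V$ has the same contents at both of its ends. By Lemma \ref{Linv}, the sum of $b_j$ over the long jobs that it serves is $\Lambda(y)-\Lambda(x)$. This gives (\ref{durations}). The equalities (\ref{heights}) follow from (a)--(c), and $\ell(\alpha)\geq t(q)$ follows from $\ell(\pi)\geq0$.
\end{proof}

\subsection{The algorithm for general instances}

The algorithm keeps a value $F[e]$ for each entry $e$, initially $-\infty$. The value records how late the second part of a split path realizing $e$ can be started. The notation $F[e]\leftarrow w$ means that $F[e]$ is raised to $w$ if it is smaller. A rule below applies only if all tuples in it are entries.
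\begin{description}
\item[R1.] $F[q,q,x,x,0]\leftarrow+\infty$. For an advance $\eta$ from $x$ to $y$, $F[q,q,x,y,0]\leftarrow\ell(\eta)$.
\item[R2.] Let $\xi$ be a $U$-push from the state of $q$ to the state of $q'$, with $t(q')=t(q)+\Delta(\xi)$ and $\ell(\xi)\geq t(q)$. Let $\eta$ be a $U$-pop from $x$ to $y$ with the same bit. Then $F[q,q',x,y,0]\leftarrow\ell(\eta)$.
\item[R3.] Let $\xi$ be a $V$-push from $x'$ to $x$, and let $\eta$ be a $V$-pop from $y$ to $y'$ with the same bit. Then
\begin{equation*}
F[q,q',x',y',\Delta(\xi)+\Delta]\leftarrow\min\{\ell(\xi),\ F[q,q',x,y,\Delta]-\Delta(\xi)\}.
\end{equation*}
\item[R4.] $F[q,q'',x,z,\Delta_1+\Delta_2]\leftarrow\min\{F[q',q'',x,y,\Delta_1],\ F[q,q',y,z,\Delta_2]-\Delta_1\}$.
\item[R5.] Let $x$ be the state of $q'$, let $y$ be the state of $q''$, and let $t(q'')=t(q')+\Delta$. If $F[q,q',x,y,\Delta]\geq t(q')$, then $F[q,q'',z,z,0]\leftarrow+\infty$.
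\end{description}
A \emph{round} applies the rules in all possible ways, using the values from the end of the previous round. The algorithm performs $2M+1$ rounds. It answers Yes if, for some time $t$,
\begin{equation}\label{final}
F[(x^0,0),(x^1,t),x^0,x^0,0]>-\infty .
\end{equation}

\begin{lemma}\label{Lsound}
Whenever $F[e]>-\infty$, some split path $(\alpha,\omega)$ realizes $e$ with $\ell(\omega)\geq F[e]$. If the algorithm answers Yes, then there is an accepting path.
\end{lemma}

\begin{proof}
We give a witness for each rule; the durations and latest starts are checked by (\ref{concat}). For R1, $\alpha$ is empty and $\omega$ is empty or $\eta$. For R2 take $(\xi,\eta)$. For R3, replace the witness $(\alpha,\omega)$ by $(\alpha,\xi\omega\eta)$, and note that a $V$-pop serves no job.

For R4, let $(\alpha_1,\omega_1)$ and $(\alpha_2,\omega_2)$ be the witnesses of the two entries on the right, in that order. Take $(\alpha_2\alpha_1,\omega_1\omega_2)$. The list $\alpha_2\alpha_1\omega_1\omega_2$ is $U$-balanced, since it is one $U$-balanced list inserted into another.

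For R5, the witness $(\alpha,\omega)$ of $(q,q',x,y,\Delta)$ forms a path $\alpha\omega$ that is balanced for both stacks. Since $\ell(\omega)\geq t(q')$, we have $\ell(\alpha\omega)\geq t(q)$. Take $\alpha\omega$ together with the empty path at $z$.

Finally, let $(\alpha,\omega)$ realize the entry in (\ref{final}). The path $\omega$ begins with $\mu=0$ and has no $U$-push, so it has no $U$-pop. Hence $\alpha$ itself is $U$-balanced, and it is accepting.
\end{proof}

\begin{lemma}\label{Lcomplete}
If there is an accepting path $\pi$ with at most $M$ arcs, then the algorithm answers Yes.
\end{lemma}

\begin{proof}
Consider the split paths $(\alpha,\omega)$ made of subpaths of $\pi$. Define the \emph{size} of such a split path as $2|\alpha|+|\omega|$, where $|\cdot|$ counts arcs. We prove by induction on the size $s$ that
\begin{equation}\label{claim}
F[e(\alpha,\omega)]\geq\ell(\omega)\quad\text{after $s+1$ rounds.}
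\end{equation}
The lemma follows by taking $\alpha=\pi$ and letting $\omega$ be the empty path at the beginning of $\pi$.

We use two observations. First, $\nu=0$ just before and just after a $U$-push. So cutting $\alpha$ at such a point gives two $V$-balanced paths with $\nu=0$ at their ends. Second, say that $(\alpha,\omega)$ \emph{decomposes} into split paths $(\alpha_1,\omega_1)$ and $(\alpha_2,\omega_2)$ if $\alpha=\alpha_2\alpha_1$, $\omega=\omega_1\omega_2$, and each of the two split paths has at least one arc. Both then have smaller size, and R4 gives (\ref{claim}). We write $\emptyset$ for an empty path.

\emph{Case 1: $\omega$ is empty.} If $\alpha$ is empty too, use R1. Otherwise write $\alpha=\alpha'\omega'$, where $\omega'$ is the longest suffix without a $U$-push. This suffix is not empty, because $\alpha$ is $U$-balanced. The path $\alpha'$ is empty or ends with a $U$-push, so $(\alpha',\omega')$ is a split path of smaller size. Since $\ell(\pi)\geq0$, the value $\ell(\omega')$ is at least the time at which $\pi$ reaches the beginning of $\omega'$. By induction R5 applies, and it gives (\ref{claim}).

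\emph{Case 2: $\omega=\omega_1\omega_2$, where both paths are nonempty and $V$-balanced.} If $\omega_1$ has no $U$-pop, let $\alpha_1$ be the empty suffix of $\alpha$. Otherwise let $\alpha_1$ be the suffix of $\alpha$ that begins with the push matched, in $\alpha\omega$, to the last $U$-pop of $\omega_1$. Write $\alpha=\alpha_2\alpha_1$. Then $\alpha_1\omega_1$ is $U$-balanced. Hence so is $\alpha_2\omega_2$, and $\mu$ has the same value at the end of $\alpha_2$ and at the beginning of $\omega_2$. Thus $(\alpha,\omega)$ decomposes into $(\alpha_1,\omega_1)$ and $(\alpha_2,\omega_2)$.

If neither case holds, then either $\omega$ begins with a $V$-push matched to its last arc, or $\omega$ is a single arc that does not touch $V$. This leaves three cases.

\emph{Case 3: $\omega=\xi\omega'\eta$, where $\xi$ and $\eta$ are a matched $V$-push and $V$-pop.} Then $(\alpha,\omega')$ is a split path of smaller size, and R3 gives (\ref{claim}).

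\emph{Case 4: $\omega$ is a single advance.} If $\alpha$ is empty, use R1. Otherwise $(\alpha,\omega)$ decomposes into $(\alpha,\emptyset)$ and $(\emptyset,\omega)$.

\emph{Case 5: $\omega$ is a single $U$-pop.} Write $\alpha=\alpha'\xi\alpha''$, where $\xi$ is the matching push. Both $\alpha'$ and $\alpha''$ are $U$-balanced. If $\alpha''$ is not empty, then $(\alpha,\omega)$ decomposes into $(\alpha'',\emptyset)$ and $(\alpha'\xi,\omega)$. If $\alpha''$ is empty and $\alpha'$ is not, then it decomposes into $(\xi,\omega)$ and $(\alpha',\emptyset)$. If both are empty, use R2.
\end{proof}

\begin{theorem}\label{TG}
Every instance of $1|(p,p,b_j)|L_{\max}$ can be solved in time $O(n^{23}N^3\log(2np))$, where $N$ is the number of distinct subset sums of the $b_j$ of the short jobs. Since $N\leq np+1$, the problem is solvable in pseudopolynomial time.
\end{theorem}

\begin{proof}
By Lemmas \ref{Lplan}, \ref{Laccept}, \ref{Lsound} and \ref{Lcomplete}, the algorithm answers Yes if and only if there is a feasible sequence.

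The set $\Sigma$ is computed in time $O(nN)$ by merging sorted lists. There are $O(n^4N)$ timed states and, by (\ref{heights}) and (\ref{durations}), $O(n^{14}N^2)$ entries. An application of R4 is determined by three timed states, the components $i,g,f$ of $x$, $y$ and $z$, their common $\nu$, and two durations. This makes
\begin{equation*}
O(n^{12}N^3\cdot n^6\cdot n\cdot n^2)=O(n^{21}N^3)
\end{equation*}
applications. Each takes constant time if durations are indexed by the integer $m$ of (\ref{durations}). The other rules have $O(n^{14}N^2)$ applications, and the entries they involve can be located in time $O(nN)$. There are $O(n^2)$ rounds, so the total time is $O(n^{23}N^3)$.

To obtain a sequence, store with each entry the steps of the witness $(\alpha,\omega)$ built in Lemma \ref{Lsound}. Each of $\alpha$ and $\omega$ is executable from suitable stack contents, so it serves at most $n$ jobs by Lemma \ref{Linv}. Updating these lists once per entry and round fits within the time bound. The list stored for an entry in (\ref{final}) is a plan, and Lemma \ref{Lplan} turns it into a feasible sequence. We thus have a test, and Lemma \ref{Lsearch} completes the proof.
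\end{proof}

\subsection{Further polynomial cases and approximation}\label{approx}

\begin{corollary}\label{CP}
The problem is polynomial if the $b_j$ of the short jobs are bounded by a fixed polynomial in $n$, in particular if $p$ is fixed. It is also polynomial if they take at most a fixed number $\kappa$ of distinct values. In both cases the long jobs and the due dates are arbitrary.
\end{corollary}

\begin{proof}
We have $N\leq1+\sum_{j\text{ short}}b_j$. In the second case we have $N\leq(n+1)^\kappa$.
\end{proof}

\begin{corollary}\label{CA}
Let $L^*$ be the optimal maximum lateness, and let $0<\varepsilon\leq1$ be rational. A schedule with $L_{\max}\leq L^*+\varepsilon p$ can be found in time $O(n^{29}\varepsilon^{-3}\log(2np))$. For instances with all $d_j\leq0$ this is a fully polynomial time approximation scheme.
\end{corollary}

\begin{proof}
Let $\delta=\lceil\varepsilon p/n\rceil$, and round the $b_j$ of each short job down to a multiple of $\delta$, possibly zero. The set of short jobs does not change, so both instances have the same lists of blocks. In each sequence, rounding decreases every completion time by an amount between $0$ and $n(\delta-1)<\varepsilon p$. Hence a best sequence for the rounded instance has $L_{\max}\leq L^*+\varepsilon p$ in the original one. The rounded instance has $N\leq1+np/\delta\leq1+n^2/\varepsilon$, and the algorithm of Theorem \ref{TG} finds a best sequence for it within the stated time. If all $d_j\leq0$, then $L^*\geq2p$, so the error is at most $\varepsilon L^*$.
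\end{proof}

\section{Conclusion}

The problem $1|(p,p,b_j)|L_{\max}$ is NP-hard and solvable in pseudopolynomial time, and its hardness is due to the numerical values of the second tasks of the short jobs. The two cases of \cite{K26} behave differently under unions. Any fixed number of agreeable sets can be handled in polynomial time, whereas adding jobs with one common second task length to a disagreeable set makes the problem NP-hard.

The exponent of $n$ in Theorem \ref{TG} is far too large for practical use, and we have not tried to minimize it. We also do not know whether a union of $k$ agreeable sets can be scheduled in time bounded by a function of $k$ times a fixed polynomial in the input size.

\end{document}
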